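Claude

*Autonomous unpublished manuscript*

Article

# Minimum Mutual Information from Finite Samples: Elementary Proofs of Corrected Limit Laws

**Abstract:** Pires and Perdigão (2013) derived a Chi-Squared law for increments of the Minimum Mutual Information (MinMI) from two theorems, one on the MinMI Hessian and one on the covariance of rank-based moment estimators. We show by Gaussian examples that all three statements fail in their stated generality, and we give short proofs of corrected versions. The second-order expansion of the MinMI, at a law of exponential form, follows from a linear perturbation and the Cauchy–Schwarz inequality. It requires non-redundant constraints dominated by a sum of square-integrable marginal functions. The limiting distribution and covariance of the estimators follow by conditioning on two observations. This holds for every copula and for continuously differentiable scores under a growth condition, which includes polynomials in Gaussianized variables. Under these assumptions and the null hypothesis, $2N$ times the MinMI increment from $N$ iid observations converges in law to a weighted sum of $\chi^2_1$ variables with weights at least one. We give a necessary and sufficient condition for the Chi-Squared law, verify it under independence, and compute the weights of the non-Gaussianity test.

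**Keywords:** mutual information; maximum entropy; rank statistics; additive projection; non-Gaussianity

**MSC Codes:** 62B10, 62G20, 94A17

## 1. Introduction

### 1.1. The State of the Art

The MinMI is the least mutual information compatible with given marginals and with given expectations of a vector $T(X,Y)$ of cross functions [1]. Pires and Perdigão [2] (PP13 hereafter) estimate it after replacing each observation by the prescribed quantile corresponding to its rank. Their main result is the asymptotic law of the estimation error (their Equation 32), and in particular its Chi-Squared form under the null hypothesis (their Equation 37).

That result rests on two theorems. Both involve the covariance $C_{lms}$ of the residual left by regressing $T$ on $E(T|X)$ and $E(T|Y)$. Their Theorem 1 identifies $C_{lms}$ with the inverse Hessian of the MinMI. Their Theorem 2 identifies it with the limit of $N$ times the covariance of the estimated expectations.

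Both questions have been studied elsewhere. The Hessian is governed by the projection onto all additive functions; see Sei and Yano [3, Lemma S.7]. Duan, Lyu and Powell [4, Proposition 8.3] obtain the dual expansion for bounded costs by differentiating the Schrödinger system. The same projection appears in estimation with known marginals [5].

Asymptotic normality of bivariate rank statistics with unbounded product scores was proved by Ruymgaart, Shorack and van Zwet [6], by the Chernoff–Savage method, and extended to scores with jumps in [7]. Berghaus, Bücher and Volgushev [8] treat general scores and time series. They use weighted convergence of the empirical copula process, second derivatives of the copula and bivariate integration by parts.

The asymptotic variance of the normal-scores correlation is in [9], and it already conflicts with PP13. Weighted Chi-Squared limits are known for copula pseudo-likelihood ratios [10]. Score tests of the Gaussian copula are studied in [11].

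### 1.2. The Rationale of the Paper

**The statements of PP13 cannot be proved at their printed strength, because they are false.** Counterexamples appear in Sections 2.3, 3.4 and 4.2. We therefore determine the quantities they concern, for dependent variables and unbounded constraints, under explicit regularity conditions. PP13 does not specify such conditions. Its limiting covariance and Chi-Squared law are recovered under independence.

The forms of the corrected Hessian and covariance are known from the works above. Our contribution is to simplify their proofs.

1. The MinMI is bounded above and below directly. We never solve the perturbed problem, differentiate a Lagrange multiplier or invert an infinite-dimensional operator.
2. The effect of ranking is handled by one second-moment computation, which gives both the normal limit and the convergence of covariances. It uses binomial moments, the ordinary Central Limit Theorem (CLT) and dominated convergence. No empirical process or smoothness of the copula is needed.

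Several ingredients are borrowed. The entropy identity is Csiszár's [12]. The scalar inequality in the lower bound comes from a classical proof of Pinsker's inequality [13]; for weighted Pinsker inequalities see [14]. Mean-square approximation of rank statistics by sums is Hájek's idea [15]. Closedness of spaces of additive functions is studied in [16], and the truncation of such functions is a standard device in optimal transport.

Section 2 treats the MinMI, Section 3 the estimated expectations, and Section 4 the limit laws and tests. Section 5 discusses the scope of the results. The proof of Theorem 1 is in Appendix 1.

## 2. The Minimum Mutual Information and Its Expansion

### 2.1. Prescribed Marginals and Additive Functions

Fix laws $\mu,\nu$ on $\mathbb R$ that have densities. A *coupling* is a joint law with these marginals. A function is *additive* if it has the form $f_1(x)+f_2(y)$. The vector $T=(T^1,\dots,T^m)$ is *non-redundant* if no nontrivial linear combination of its components is additive $\mu\otimes\nu$-almost everywhere. We assume

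$$|T(x,y)|\le t_X(x)+t_Y(y),\qquad 0\le t_X\in L^2(\mu),\quad 0\le t_Y\in L^2(\nu). \tag{D}$$

Writing KL for the Kullback–Leibler divergence, the MinMI is

$$I(\theta)=\inf\{\mathrm{KL}(Q\,\|\,\mu\otimes\nu):\ Q\text{ a coupling},\ E_QT=\theta\}. \tag{1}$$

For a coupling $P$, let $\mathcal A$ be the closure in $L^2(P)$ of the sums $f_1(x)+f_2(y)$ with $f_1,f_2$ bounded. Let $\Pi$ be the orthogonal projection onto $\mathcal A$, and put

$$T^*=T-\Pi T,\qquad C=\operatorname{Cov}_P(T^*).$$

By orthogonality, every vector $f$ with components in $\mathcal A$ satisfies

$$\operatorname{Cov}(T-f)=C+\operatorname{Cov}(\Pi T-f). \tag{2}$$

As in Equation 2 of PP13, we call $P$ a *MinMI law for $T$* if

$$\rho:=\frac{dP}{d(\mu\otimes\nu)}=\exp[\lambda^\top T+a(x)+b(y)],\qquad a\in L^1(\mu),\ b\in L^1(\nu). \tag{3}$$

### 2.2. A Theorem about the MinMI Hessian

PP13 also considers the case where $P$ is a maximum entropy (ME) law for finitely many constraints. Its Lebesgue density is then proportional to $\exp(\lambda_{ind}^\top T_{ind}+\lambda_{cr}^\top T)$, where each component of $T_{ind}$ depends on one variable only. In that case we assume that the covariance matrix $C_*$ of $(T_{ind},T)$ is finite and invertible. We write $C_{fin}$ for the inverse of the $T$-block of $C_*^{-1}$.

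**Theorem 1:** *Let $T$ be non-redundant and satisfy (D). Let $P$ be a MinMI law for $T$, and $\theta=E_PT$. Then $P$ attains $I(\theta)$, the matrix $C$ is positive definite, and*

$$I(\theta+h)=I(\theta)+\lambda^\top h+\tfrac12h^\top C^{-1}h+o(|h|^2). \tag{4}$$

*Moreover, $C_{lms}=C$ if and only if the affine regression of $T$ on its conditional means equals $\Pi T$. If $P$ is also an ME law as above, then $\lambda_{cr}=\lambda$, and $C_{fin}=C$ if and only if the components of $\Pi T$ lie in the span of $1$ and $T_{ind}$.*

The proof is given in Appendix 1.

### 2.3. A Gaussian Example

Theorem 1 of PP13 asserts $C=C_{fin}=C_{lms}$ without the last two conditions. Let $P$ be Gaussian with standard marginals and correlation $0<|c|<1$. Take $T=(xy,x^2y)$ and $T_{ind}=(x,x^2,y,y^2)$, so that $P$ is both a MinMI law and an ME law. With $H(x)=x^3-3x$,

$$E(X^2Y|X)=cH(X)+3cX,\qquad E(X^2Y|Y)=c^2H(Y)+(1+2c^2)Y.$$

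We also have

$$\Pi(X^2Y)=2cX+Y+\frac{c(1+c^2)H(X)+c^2H(Y)}{1+c^2+c^4}.$$

Indeed, the right side is additive and has the same two conditional means, because $E(H(Y)|X)=c^3H(X)$ and symmetrically.

The projection has cubic terms, so $C_{fin}\ne C$. Its $Y$-part is proportional to $E(X^2Y|Y)$ only if $c^4=c^2$, so $C_{lms}\neq C$. The conditional means of $XY$ are even, so using them as further predictors would not help.

## 3. Errors of the Estimated Expectations

### 3.1. The Estimator and the Assumptions

Consider $N$ iid pairs with continuous marginals and any copula. Let $Z_i=(U_i,V_i)$ be their marginal probability transforms. Let $\hat Z_i=(\hat U_i,\hat V_i)$ be their ranks divided by $N+1$.

Write $F,G$ for the distribution functions of $\mu,\nu$, and $P$ for the law of $(X,Y)=(F^{-1}(U),G^{-1}(V))$. With $J(u,v)=T(F^{-1}(u),G^{-1}(v))$, the PP13 estimator of $\theta=E_PT$ is

$$\theta_N=N^{-1}\sum_{i=1}^NJ(\hat Z_i).$$

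Put $w(u)=1/\min(u,1-u)$ and $M(u,v)=\max(w(u),w(v))$. The sign $\lesssim$ will hide constants independent of $N$ and of the points considered. We assume that $J$ is continuously differentiable on $(0,1)^2$ and that, for some $0\le\gamma<1/2$,

$$|J|\lesssim M^\gamma,\qquad |J_u|\lesssim w(u)M^\gamma,\qquad |J_v|\lesssim w(v)M^\gamma. \tag{G}$$

This is a growth condition of the type used in [6]. Since the marginals of $Z$ are uniform, $EM(Z)^r<\infty$ for every $r<1$. In particular, (G) implies (D).

Every polynomial $T$ with standard Gaussian marginals satisfies (G), because $|\Phi^{-1}|\le\sqrt{2\log w}$ and $(\Phi^{-1})'\lesssim w$.

For $z=(u,v)$ and $z'=(u',v')$, define

$$\varphi_z(z')=J_u(z)(1_{u'<u}-u)+J_v(z)(1_{v'<v}-v),\qquad \psi(z')=E\,\varphi_Z(z'). \tag{5}$$

Norms and inner products without subscripts refer to $L^2$ of the population law. Each term of $\varphi_z$ has norm $\lesssim M(z)^{\gamma+1/2}$, which is integrable in $z$. By Minkowski's inequality, $\psi$ is a sum of centered, square-integrable functions of $U$ and of $V$. Thus its components belong to $\mathcal A$.

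### 3.2. The Effect of Ranking

Let $D_i=J(\hat Z_i)-J(Z_i)$. We shall prove

$$E\Big|N^{-1/2}\sum_{i=1}^N\big(D_i-\psi(Z_i)\big)\Big|^2\longrightarrow0. \tag{6}$$

It suffices to treat scalar $J$. Condition on $Z_1=z_1=(u,v)$ and $Z_2=z_2$. Write $E'$ and $\|\cdot\|_k$ for the conditional expectation and $L^k$ norm, and put $M_i=M(z_i)$.

*A moment bound.* We have $(N+1)\hat U_1=1+1_{u_2<u}+B$, where $B$ is binomial with parameters $n=N-2$ and $u$. For each fixed even $k$,

$$\|\hat U_1-u\|_k\lesssim (Nw(u))^{-1/2}+N^{-1},\qquad \|w(\hat U_1)\|_k\lesssim w(u). \tag{7}$$

The first bound is the usual estimate $\|B-nu\|_k\lesssim\sqrt{nu(1-u)}+1$. The second follows from

$$E'\frac1{(B+1)^k}\le E'\frac{k!}{(B+1)\cdots(B+k)}\le\frac{k!}{(n+1)\cdots(n+k)\,u^k}$$

and its counterpart for $1-u$. The last inequality is obtained by shifting the index of the binomial sum by $k$. The same bounds hold for $\hat V_1$.

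Since $w$ is convex, (G) and the mean value theorem give

$$|D_1|\lesssim\big(M_1+M(\hat Z_1)\big)^\gamma\min\Big\{1,\ \big(w(u)+w(\hat U_1)\big)|\hat U_1-u|+\big(w(v)+w(\hat V_1)\big)|\hat V_1-v|\Big\}.$$

Apply Hölder's inequality and (7) with $k=12$. Using $\min(1,\sqrt t+t)\le2\min(1,\sqrt t)$ and symmetry, we get

$$\|D_i\|_4\lesssim M_i^\gamma\min\{1,(M_i/N)^{1/2}\},\qquad i=1,2. \tag{8}$$

*Passage to the limit.* Put $\Lambda=N^{-1/2}\sum_{i\ge3}\psi(Z_i)$. Keep $z_1,z_2$ fixed. By the CLT and the differentiability of $J$ at these two points, $(\sqrt ND_1,\sqrt ND_2,\Lambda)$ converges in law to a centered Gaussian vector with the covariance of $(\varphi_{z_1},\varphi_{z_2},\psi)$.

By (8), $ND_1D_2$ is bounded in conditional $L^2$, and $\sqrt ND_1\Lambda$ in conditional $L^{4/3}$. Their means therefore converge:

$$NE'(D_1D_2)\to\langle\varphi_{z_1},\varphi_{z_2}\rangle,\qquad \sqrt NE'(D_1\Lambda)\to\langle\varphi_{z_1},\psi\rangle.$$

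Again by (8), these sequences are dominated by multiples of $(M_1M_2)^{\gamma+1/2}$ and $M_1^{\gamma+1/2}$. Also, $E'D_1^2$ tends to zero and is dominated by a multiple of $M_1^{2\gamma}$. All three bounds are integrable, since $\gamma<1/2$ and $Z_1,Z_2$ are independent. Integrating over $z_1,z_2$ gives

$$NE(D_1D_2)\to\|\psi\|^2,\qquad\sqrt NE(D_1\Lambda)\to\|\psi\|^2,\qquad ED_1^2\to0.$$

By exchangeability, the left side of (6) equals

$$ED_1^2+(N-1)E(D_1D_2)-2\sqrt NE(D_1\Lambda)-2E\big[D_1(\psi(Z_1)+\psi(Z_2))\big]+\|\psi\|^2.$$

The fourth term tends to zero by Cauchy–Schwarz. The limit is thus $\|\psi\|^2-2\|\psi\|^2+\|\psi\|^2=0$, which proves (6).

### 3.3. A Theorem about the Estimator's Covariance

By (6), $\sqrt N(\theta_N-\theta)$ differs by $o(1)$ in $L^2$ from a normalized sum of iid copies of

$$\Gamma T:=T-\theta+\psi=T^*+R,\qquad R:=\Pi T-\theta+\psi. \tag{9}$$

The components of $R$ lie in $\mathcal A$, so they are orthogonal to those of $T^*$.

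To compute $\psi$, suppose that $\alpha,\beta$ are continuously differentiable, with $|\alpha|,|\beta|\lesssim w^\gamma$ and

$$\alpha'(U)=E(J_u|U),\qquad\beta'(V)=E(J_v|V).$$

Integration by parts gives $\int_0^1\alpha'(u)(1_{u'<u}-u)\,du=E\alpha(U)-\alpha(u')$. Hence

$$\psi=-[\alpha(U)-E\alpha(U)]-[\beta(V)-E\beta(V)]. \tag{10}$$

If $X,Y$ are independent, (G) permits differentiation under the expectation, so we may take $\alpha(u)=EJ(u,V)$ and $\beta(v)=EJ(U,v)$. In this case $\Pi T=E(T|X)+E(T|Y)-\theta$, because $T$ minus this sum has zero conditional means. Therefore $R=0$ and $C_{lms}=C$. Together with the CLT, this proves the following.

**Theorem 2:** *Assume (G). For every copula, $E\theta_N-\theta=o(N^{-1/2})$ and*

$$\sqrt N(\theta_N-\theta)\Rightarrow\mathcal N(0,\Sigma),\qquad N\operatorname{Cov}(\theta_N)\to\Sigma,\qquad \Sigma=\operatorname{Cov}(\Gamma T)=C+\operatorname{Cov}(R). \tag{11}$$

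*If $X,Y$ are independent, then $R=0$ and $\Sigma=C=C_{lms}$.*

### 3.4. The Gaussian Correlation

Take $T=xy$ and a Gaussian $P$ with standard marginals and correlation $c$. By (10), $\Gamma T=XY-\frac c2(X^2+Y^2)$. The conditional means of $T$ are $cX^2$ and $cY^2$. Gaussian fourth moments give

$$\Sigma=(1-c^2)^2,\qquad C_{lms}=\frac{(1-c^2)^2}{1+c^2}.$$

The first value agrees with [9]. The second is the one asserted by Theorem 2 and Equation 41 of PP13, which therefore fail for $0<|c|<1$.

PP13 also rescales the Gaussian scores to unit sample variance. This does not change the limits for polynomial moments. Indeed, Theorem 2 applied to $x^2$ shows that the deterministic scale factor is $1+o(N^{-1/2})$.

## 4. Distribution of the MinMI Estimation Errors

### 4.1. The Limit Law and Significance Tests

Let $T_1$ consist of the first $m_1<m$ components of $T$, and put $d=m-m_1$. A subscript $1$ marks the objects associated with $T_1$. If $m_1=0$, then $I_1=0$ and the corresponding MinMI law is $\mu\otimes\nu$. The MinMI increment and its estimator are

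$$\delta=I(\theta)-I_1(\theta_1),\qquad\delta_N=I(\theta_N)-I_1(\theta_{1,N}).$$

Suppose that both population problems have solutions of the form (3), and evaluate $C$ and $C_1$ at those solutions. Put

$$\xi_N=\sqrt N(\theta_N-\theta),\qquad\eta=\lambda-(\lambda_1,0),\qquad\Omega=C^{-1}-\operatorname{diag}(C_1^{-1},0).$$

By Theorem 2, $\xi_N\Rightarrow\mathcal N(0,\Sigma)$, with $\Sigma$ evaluated at the population law. By Theorem 1, both terms of $\delta_N$ are finite with probability tending to one, and

$$\delta_N-\delta=N^{-1/2}\eta^\top\xi_N+\frac1{2N}\xi_N^\top\Omega\,\xi_N+o_P(N^{-1}). \tag{12}$$

The null hypothesis $H_0$ is that the population law is a MinMI law for $T_1$. It is then also one for $T$, with $\lambda=(\lambda_1,0)$. Consequently $\delta=0$, $\eta=0$, and $C_1$ is the upper left block of $C$. Let $C_{21}$ be the lower left block, and set

$$L_0=(-C_{21}C_1^{-1},\ \mathrm{Id}_d),\qquad L=(L_0CL_0^\top)^{-1/2}L_0.$$

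Block inversion gives $\Omega=L^\top L$, so $2N\delta_N=|L\xi_N|^2+o_P(1)$. Since $LCL^\top=\mathrm{Id}_d$, Equation (11) gives

$$L\Sigma L^\top=\mathrm{Id}_d+\operatorname{Cov}(LR).$$

Diagonalizing this matrix yields the limit law. Its mean is $d+E|LR|^2$, so it can be $\chi_d^2$ only when $LR=0$. We have proved the main result.

**Theorem 3:** *Let $T$ be non-redundant and satisfy (G). If both population MinMI problems have solutions of the form (3), then (12) holds. Under $H_0$,*

$$2N\delta_N\Rightarrow\sum_{i=1}^d\kappa_i\zeta_i^2, \tag{13}$$

*where the $\zeta_i$ are independent standard Gaussians and the $\kappa_i\ge1$ are the eigenvalues of $\mathrm{Id}_d+\operatorname{Cov}(LR)$. The limit is $\chi^2_d$ if and only if $LR=0$ almost surely. This condition holds whenever $X,Y$ are independent.*

### 4.2. The Test of Non-Gaussianity

Let $P$ be Gaussian with standard marginals and correlation $|c|<1$. Take $T_1=xy$, and let $T$ list the monomials $x^ry^s$ with $r,s\ge1$ and $r+s\le j$, where $j\ge3$. Then $H_0$ holds and $d=j(j-1)/2-1$.

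Let $\mathcal H_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $L^2(P)$ to all polynomials of lower degree than $n$. Let $p_n$ be the orthonormal Hermite polynomials. We use these standard facts [17]:

- $\dim\mathcal H_n=n+1$, and differentiation maps $\mathcal H_n$ into $\mathcal H_{n-1}$.
- $p_n(X),p_n(Y)\in\mathcal H_n$, and their inner product is $c^n$.
- The $p_n$ form a basis of Gaussian $L^2$, with $p_n'=\sqrt n\,p_{n-1}$ and $xp_{n-1}-p_{n-1}'=\sqrt n\,p_n$.

Thus $\mathcal A$ is the closed span of the $p_n(X)$ and $p_n(Y)$. Let $\mathcal V_n$ be the orthogonal complement of these two functions in $\mathcal H_n$; it has dimension $n-1$. The components of $LT^*$ are orthonormal and orthogonal to $T_1^*$, so they form a basis of $\mathcal V_3\oplus\dots\oplus\mathcal V_j$.

By (10), the linear map $\Gamma$ annihilates additive polynomials, so $\Gamma T=\Gamma T^*$. The weights in (13) are therefore the eigenvalues of the quadratic form $\|\Gamma f\|^2$ on this direct sum.

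For $f\in\mathcal H_n$, the conditional mean $E(\partial_xf|X)$ equals $\langle\partial_xf,p_{n-1}(X)\rangle\,p_{n-1}(X)$. Gaussian integration by parts gives

$$\frac{\langle\partial_xf,p_{n-1}(X)\rangle}{\sqrt n}=\langle f,g_X\rangle,\qquad g_X=p_n(X)-\frac{c\,(Y-cX)}{\sqrt n\,(1-c^2)}\,p_{n-1}(X)\in\mathcal H_n. \tag{14}$$

Define $g_Y$ symmetrically. Taking $f=p_n(X),\ p_n(Y),\ g_X,\ g_Y$ in (14) gives, respectively,

$$\langle f,g_X\rangle=1,\qquad0,\qquad1+\frac{c^2}{n(1-c^2)},\qquad-\frac{c^n}{n(1-c^2)}.$$

Put $e_\pm=(p_n(X)\pm p_n(Y))/\sqrt2$ and $g_\pm=(g_X\pm g_Y)/\sqrt2$. Functions with opposite subscripts are orthogonal, and $\langle e_\pm,g_\pm\rangle=1$. Equation (10) becomes

$$\Gamma f=f-\langle f,g_+\rangle e_+-\langle f,g_-\rangle e_-.$$

Hence $\Gamma$ preserves each $\mathcal H_n$, and on $\mathcal V_n$ we have

$$\|\Gamma f\|^2=\|f\|^2+\sum_\pm\|e_\pm\|^2\langle f,g_\pm\rangle^2.$$

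The projections of $g_\pm$ onto $\mathcal V_n$ are mutually orthogonal, with squared norms $\|g_\pm\|^2-\|e_\pm\|^{-2}$. Two eigenvalues therefore equal $\|e_\pm\|^2\|g_\pm\|^2$, and the others equal one.

**Corollary:** *For this Gaussian population and these constraints, each degree $n=3,\dots,j$ contributes to (13) the two weights*

$$\kappa_n^\pm=(1\pm c^n)\left(1+\frac{c^2\mp c^n}{n(1-c^2)}\right), \tag{15}$$

*together with $n-3$ further weights equal to one. In particular, $\kappa_3^\pm=1+c^2(1\pm c)^2/3$, so the limit is $\chi^2_d$ if and only if $c=0$.*

Thus Equations 37 and 48 of PP13 fail for correlated Gaussians, where Chi-Squared thresholds asymptotically reject too often. PP13 reduces the problem to $c=0$ by a linear change of variables, but that change does not commute with ranking. The simulations in its Section 4.4 use $c=0$ and so would not reveal the difference.

## 5. Discussion and Conclusions

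The limit law follows from the expansion (4) and the mean-square approximation (6). Fixing the marginals in the entropy problem subtracts from $T$ its best additive approximation. Ranking the data subtracts another additive function, given by (10). The two agree, up to a constant, under independence. In general, their difference contributes the term $\operatorname{Cov}(R)$ in (11).

Three limits of scope should be noted.

1. We obtain the remainder $o(|h|^2)$ in (4), which suffices for the limit laws. We do not claim the cubic remainder written in PP13, nor any exact finite-$N$ covariance formula.
2. Theorem 3 concerns convergence in law, so the bias and variance it supplies are those of the limiting distribution. Actual moments need not be finite. For independent uniform variables and $T=(x-y)^2$, the two rankings coincide with probability $1/N!$, and then $I(\theta_N)=I(0)=\infty$.
3. We use the MinMI with fully prescribed marginals. PP13 also computes a relaxation with finitely many marginal moments. When its multipliers are interior to the domain of the partition function, ordinary exponential-family calculus gives (4) with $C_{fin}$ in place of $C$. The argument for (13) then applies if, for both constraint sets, the population is such an ME law and $C_{fin}=C$. We make no claim for the relaxation at boundary points, such as a Gaussian on the whole plane with quartic constraints. Theorem 3 covers that Gaussian case for the MinMI (1).

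## Appendix 1

### Proof of Theorem 1

*Perturbations preserving the marginals.* Let $\mathcal G$ be the space of bounded $g$ with $E_P(g|X)=E_P(g|Y)=0$. Clearly $\mathcal A\subseteq\mathcal G^\perp$. We show that every $f\in\mathcal G^\perp$ is additive and belongs to $\mathcal A$.

The density $\rho$ is bounded away from zero on each rectangle

$$K_n=\{t_X+|a|\le n\}\times\{t_Y+|b|\le n\}.$$

Hence $f$ is $\mu\otimes\nu$-integrable on $K_n$. These rectangles increase to a set of full measure. Fix bounded probability densities $p,q$, relative to $\mu,\nu$, whose product vanishes outside some $K_{n_0}$. For every measurable rectangle $A\times A'\subseteq K_n$ with $n\ge n_0$, the function

$$\frac{[1_A(x)-\mu(A)p(x)]\,[1_{A'}(y)-\nu(A')q(y)]}{\rho(x,y)}$$

belongs to $\mathcal G$. Its orthogonality to $f$ says that

$$f(x,y)-\int f(x,\cdot)\,q\,d\nu-\int f(\cdot,y)\,p\,d\mu+\iint f\,pq\,d\mu\,d\nu$$

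has zero $\mu\otimes\nu$-integral over $A\times A'$. This expression therefore vanishes almost everywhere, and we may write $f=f_1(x)-f_2(y)$.

Truncate both $f_1$ and $f_2$ to $[-n,n]$. The differences are bounded in absolute value by $|f|$ and converge to $f$, so $f\in\mathcal A$.

It follows that $\mathcal G$ is dense in $\mathcal A^\perp$ and that every element of $\mathcal A$ is additive. Non-redundancy now makes $C$ positive definite.

*Removal of the linear term.* If $Q$ is a coupling with $E_QT=\theta+h$, then (3) gives

$$\mathrm{KL}(Q\|\mu\otimes\nu)=\mathrm{KL}(Q\|P)+E_P\log\rho+\lambda^\top h.$$

Thus $P$ attains $I(\theta)$. Also,

$$\Delta(h):=I(\theta+h)-I(\theta)-\lambda^\top h$$

is the infimum of $\mathrm{KL}(Q\|P)$ over these couplings. Fix $\varepsilon>0$.

*Upper bound.* Approximate $C^{-1}T^*$ in $L^2(P)$ by a vector $g$ with components in $\mathcal G$. Then $E_P(Tg^\top)$ is close to the identity. Multiplying $g$ by a matrix close to the identity, we can arrange that

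$$E_P(Tg^\top)=\mathrm{Id},\qquad E_P(gg^\top)\preceq(1+\varepsilon)C^{-1}.$$

For small $h$, the law $Q=(1+h^\top g)P$ is a coupling with $E_QT=\theta+h$. Since $g$ is bounded and centered, the expansion $(1+t)\log(1+t)=t+t^2/2+O(t^3)$ gives

$$\Delta(h)\le\tfrac12(1+\varepsilon)\,h^\top C^{-1}h+O(|h|^3). \tag{A1}$$

*Lower bound.* For $r\ge0$,

$$(r-1)^2\le\tfrac23(r+2)(r\log r-r+1).$$

Indeed, the right side minus the left vanishes with its derivative at $r=1$, and its second derivative is $\frac43(\log r+1/r-1)\ge0$. Take $r=dQ/dP$. For $s\in L^2(P)\cap L^2(Q)$, Cauchy–Schwarz gives

$$(E_Qs-E_Ps)^2\le2\,\mathrm{KL}(Q\|P)\,\frac{E_Qs^2+2E_Ps^2}{3}. \tag{A2}$$

For small $h\ne0$, choose an admissible $Q_h$ with $\mathrm{KL}(Q_h\|P)\le\Delta(h)+|h|^3$. By (A1), and by (A2) with $s=\operatorname{sign}(r-1)$, we have $Q_h\to P$ in total variation.

Choose $f=f_1(x)+f_2(y)$, with bounded vectors $f_1,f_2$, so close to $\Pi T$ that $S=T-f$ satisfies $E_P(SS^\top)\preceq(1+\varepsilon)C$. By (D), $|S|^2$ is uniformly integrable over all couplings, because the laws of $t_X$ and $t_Y$ are fixed. Hence $E_{Q_h}(SS^\top)\to E_P(SS^\top)$.

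Now take $s=h^\top C^{-1}S$. The mean of $f$ is the same under every coupling, so $E_{Q_h}s-E_Ps=h^\top C^{-1}h$. Both second moments of $s$ are at most $(1+\varepsilon+o(1))\,h^\top C^{-1}h$. Therefore (A2) yields

$$\Delta(h)+|h|^3\ge\frac{h^\top C^{-1}h}{2(1+\varepsilon+o(1))}. \tag{A3}$$

Since $\varepsilon$ is arbitrary, (A1) and (A3) prove (4).

*Comparison with the finite regressions.* In the ME case, comparing the two expressions for the density shows that $(\lambda-\lambda_{cr})^\top T$ is additive. Hence $\lambda=\lambda_{cr}$.

By block inversion, $C_{fin}$ is the residual covariance of the affine regression of $T$ on $T_{ind}$. By definition, $C_{lms}$ is that of the affine regression on the conditional means. Each fitted vector has components in $\mathcal A$ and mean $\theta$. By (2), its residual covariance equals $C$ exactly when it equals $\Pi T$. ∎
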